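# A Maximum Principle for Continuous Regularized Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a Wasserstein barycenter never exceeds the largest of the input densities. The barycenters computed in practice are regularized, however, and we show that regularization can raise the peak density. We prove that the continuous regularized barycenter of Li, Genevay, Yurochkin and Solomon nevertheless satisfies a maximum principle and Jensen inequalities for internal energies, uniformly as the regularization vanishes. The main tool is a pointwise inequality, valid for every support measure, in which regularization acts by increasing the dimension: from $d$ to $d+1$ if it is quadratic, and to $\infty$ if it is entropic. Both values are optimal. We also prove that for bounded inputs the regularized densities converge to the true barycenter in every $L^p$ with $p<\infty$, with no regularity assumption on the transport maps.

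## 1 Introduction

When several probability distributions are merged, the result should not express more certainty than they do. If the inputs are posteriors computed from slices of a data set, for example, a spike that appears only in the aggregate is an artifact. The Wasserstein barycenter is safe in this respect. Its density is bounded by the largest input density, and its integrals $\int\nu^p$ and $\int\nu\ln\nu$ are at most the averages of those of the inputs [AC11].

To compute a barycenter without discretizing it, Li, Genevay, Yurochkin and Solomon [LGYS20] regularize the plan leaving each input $\mu_i$ relative to $\mu_i\otimes\eta$, where $\eta$ is a fixed *support measure*. One usually pictures the result as a blurred copy of the true barycenter. If it were a convolution of the true barycenter, it would inherit all the bounds above. It is not: its peak can be higher than the true one, even for two uniform distributions on balls (Section 4). We therefore ask: *how concentrated can the regularized barycenter be?*

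**Contributions.** Consider quadratic regularization with $\eta$ uniform on a box, as in most experiments of [LGYS20], and suppose that the box leaves a margin around the inputs. We show that the regularized barycenter $\nu$ satisfies
$$\|\nu\|_\infty^{-1/(d+1)}\ \ge\ \sum_{i=1}^n\lambda_i\,\|\mu_i\|_\infty^{-1/(d+1)}.$$
It also satisfies Jensen's inequality for every internal energy that is displacement convex in dimension $d+1$. There is no error term. Both facts follow from a pointwise inequality that holds for any support measure, and for entropic regularization with $\infty$ in place of $d+1$ (Theorem 3.2). When only some inputs are bounded, we recover the constant of the unregularized bound (Theorem 3.4). We then prove strong convergence of the densities (Theorem 3.5) and show that the increase in dimension cannot be avoided (Section 4).

**Related Work.** For unregularized barycenters, these bounds are due to Agueh and Carlier [AC11], building on McCann [McC97]. Kim and Pass [KP17] extended them to general populations and to manifolds. Carlier, Eichinger and Kroshnin [CEK21] proved a maximum principle when the entropy of the barycenter is penalized and the transport is left exact. These arguments use optimal maps and their Jacobians, which are lost once the plans are regularized. Chizat [Chi23, §1.3] points out that such $L^\infty$ bounds are not known in that case.

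For entropic plans, the closest results concern the Shannon entropy: it is convex along entropic interpolations and satisfies an evolution variational inequality [Léo17, Rip19]. The proofs rely on the heat flow. The blurring bias is computed for Gaussians in [JCG20], and weak convergence of entropic barycenters is proved in [CDPS17]. We know of no earlier $L^\infty$ bound that is uniform in the regularization, for either regularizer.

We borrow several ideas. The Brunn–Minkowski inequality was applied to Laguerre cells in [BCMO16], and the Prékopa–Leindler inequality to entropic potentials in [FGP20, Del22]. Our Lemma 3.1 extends the argument for convexity of quadratically regularized potentials (see [WX26, Lemma 2.1]) by letting the second potential vary as well. Our convergence proof uses the symmetric subcoupling and block completion of [CGN26], where the Brenier potential is assumed $C^2$ and uniformly convex. We avoid that assumption by using Alexandrov's theorem and Minty coordinates, which appear in this context in [CPT23].

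## 2 Background on Regularized Barycenters

Throughout, $\mathcal X\subset\mathbb R^d$ is a compact convex set with nonempty interior and diameter $L$, and $c(x,y)=|x-y|^2$. The inputs $\mu_1,\dots,\mu_n$ and the support measure $\eta$ are probability measures on $\mathcal X$. The weights $\lambda_i>0$ sum to one, and $\bar x=\sum_i\lambda_ix_i$. We write $B_r$ for the closed centered ball of radius $r$, and we identify absolutely continuous measures with their Lebesgue densities.

The regularized barycenter problem of [LGYS20] is
$$\min\ \sum_{i=1}^n\lambda_i\left(\int c\,d\pi_i+\int R\Big(\frac{d\pi_i}{d(\mu_i\otimes\eta)}\Big)\,d(\mu_i\otimes\eta)\right),\tag{1}$$
over plans $\pi_i\ll\mu_i\otimes\eta$ with first marginals $\mu_i$ and a common second marginal. The optimal second marginal is the *regularized barycenter* $\nu=\nu_\epsilon$. The unregularized barycenter is denoted $\nu_0$. To each regularizer we attach the function $h=h_\epsilon=(R^*)'$ and an exponent $m$:

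| | $R(t)$ | $h(s)$ | $m$ |
|---|---|---|---|
| quadratic | $\frac\epsilon2t^2$ | $s_+/\epsilon$ | $1$ |
| entropic | $\epsilon(t\ln t-t)$ | $e^{s/\epsilon}$ | $\infty$ |

For potentials $f_i,g_i\in C(\mathcal X)$, put $s_i(x,y)=f_i(x)+g_i(y)-c(x,y)$ and $H_i=h(s_i)$. The optimality conditions for the dual problem of [LGYS20] are
$$\sum_i\lambda_ig_i=0,\qquad\int H_i(x,y)\,d\eta(y)=1,\qquad\int H_i(x,y)\,d\mu_i(x)=\rho(y),\tag{2}$$
where $\rho$ does not depend on $i$.

**Lemma 2.1.** *System (2) has a solution, valid at all points of $\mathcal X$, in which $f_i$ is $2L$-Lipschitz and $|g_i|\le6L^2$. For any solution, the plans $\pi_i=H_i\,\mu_i\otimes\eta$ form the unique minimizer of (1), and $\nu=\rho\,\eta$.*

Dual attainment in the entropic case is proved in [Gam26]. Appendix A treats both regularizers.

**The one-input kernel.** Define $K(x,y)=K_\epsilon(x,y)=h(f_0(x)-c(x,y))$, where $f_0(x)$ is determined by $\int K(x,y)\,d\eta(y)=1$. For an integrable $\gamma\ge0$ on $\mathcal X$, let
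$$K\gamma=\Big(\int K(x,\cdot)\,\gamma(x)\,dx\Big)\,\eta .$$
When $\gamma$ is a probability density, $K\gamma$ is the regularized barycenter of the single input $\gamma$.

**Means.** For positive $t_1,\dots,t_n$ and $0<a<\infty$, let $\mathsf M_a(t_i)=(\sum_i\lambda_it_i^{1/a})^a$. The limiting cases are $\mathsf M_0(t_i)=\max_i t_i$ and $\mathsf M_\infty(t_i)=\prod_it_i^{\lambda_i}$. We set $\mathsf M_a(t_i)=0$ if some $t_i$ vanishes. The means are nonincreasing in $a$, and Hölder's inequality gives $\mathsf M_a(t_i)\,\mathsf M_b(t_i')\ge\mathsf M_{a+b}(t_it_i')$.

The Borell–Brascamp–Lieb inequality [Bor75, BL76] states that, for nonnegative integrable Borel functions on $\mathbb R^d$ and $a\in[0,\infty]$,
$$v(\bar x)\ge\mathsf M_a\big(v_i(x_i)\big)\ \text{ for all }x_1,\dots,x_n\quad\Longrightarrow\quad\int v\ge\mathsf M_{a+d}\Big(\int v_i\Big).\tag{3}$$
It is usually stated for $n=2$, and the general case follows by induction.

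## 3 Density Bounds for Regularized Barycenters

### 3.1 Arbitrary support measures

The optimal plans are not explicit, but together they are dominated by the one-input kernel.

**Lemma 3.1.** *For all $x_1,\dots,x_n,y\in\mathcal X$, we have $\mathsf M_m\big(H_i(x_i,y)\big)\le K(\bar x,y)$.*

The lemma depends on the regularizing measure $\mu_i\otimes\eta$ chosen in [LGYS20]: with this choice, the middle equation of (2) involves neither $\mu_i$ nor $\nu$.

Write $\ln_Nt=N(1-t^{-1/N})$ and $\ln_\infty=\ln$. McCann's class $\mathcal{DC}_N$ of energies that are displacement convex in dimension $N$ consists of the functions $U(t)=t\,\Psi(\ln_Nt)$, with $U(0)=0$ and $\Psi$ convex and nondecreasing. It contains $t\ln t$, all $t^p$ with $p>1$, and $-t^{1-1/N}$.

**Theorem 3.2.** *Let $\eta$ and $\epsilon>0$ be arbitrary, and let $a\in[0,\infty]$. Let $\gamma,\gamma_1,\dots,\gamma_n\ge0$ be integrable Borel functions on $\mathcal X$ such that $\gamma(\bar x)\ge\mathsf M_a(\gamma_i(x_i))$ for all $x_1,\dots,x_n$. Suppose that $\mu_i=u_i\gamma_i\,dx$, and put $N=d+m+a$. Then $\nu=u\,K\gamma$ for a function $u$ satisfying*
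$$\ln_Nu(y)\le\sum_i\lambda_i\,\mathbb E_{\pi_i}\big[\ln_Nu_i(X)\,\big|\,Y=y\big]\qquad\text{for }\nu\text{-a.e. }y.\tag{4}$$
*Moreover, for every $U\in\mathcal{DC}_N$,*
$$\int U(u)\,d(K\gamma)\le\sum_i\lambda_i\int U(u_i)\,\gamma_i\,dx.\tag{5}$$

The results of this subsection and the next are proved in Appendix B.

**Remark.** Three choices of reference functions are useful.

(a) With $\gamma_i=\gamma=1$ and $a=0$, inequality (4) is the Jacobian inequality behind the unregularized theory, with $d$ replaced by $d+m$.

(b) With $\gamma_i=\gamma$ a log-concave probability density and $a=\infty$, we obtain a data-processing inequality: $\mathrm{KL}(\nu\,\|\,K\gamma)\le\sum_i\lambda_i\mathrm{KL}(\mu_i\,\|\,\gamma)$.

(c) With $\gamma_i=\mu_i$ and $a=\infty$, we obtain a pointwise envelope: $\nu\le K\gamma$ whenever $\gamma(\bar x)\ge\prod_i\mu_i(x_i)^{\lambda_i}$.

### 3.2 The uniform support measure

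We now specialize to the following setting.

**(U)** The measure $\eta$ is uniform on $\mathcal X$, and the inputs are supported in a compact convex set $D\subset\operatorname{int}\mathcal X$. In the quadratic case we also require
$$D+B_r\subset\mathcal X,\qquad\text{where } r^{d+2}=\frac{(d+2)\,\epsilon\,|\mathcal X|}{2|B_1|}.$$

For $x\in D$, the quadratic kernel is then $K(x,y)=(r^2-|x-y|^2)_+/\epsilon$, and we set $\beta=1$. In the entropic case, $K(x,\cdot)\,\eta$ is the law of $x+Z$ conditioned to lie in $\mathcal X$, where $Z\sim\mathcal N(0,\frac\epsilon2I)$. There we set
$$\beta=\max_{x\in D}\ \mathbb P(x+Z\in\mathcal X)^{-1}.$$
This boundary factor tends to $1$ exponentially fast in $1/\epsilon$. Since $\mathcal X$ is convex, it can only decrease when $\epsilon$ decreases. In both cases, therefore,
$$\int_DK_{\epsilon'}(x,y)\,dx\le\beta\,|\mathcal X|\qquad\text{for all }y\in\mathcal X\text{ and }\epsilon'\le\epsilon.\tag{6}$$

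**Corollary 3.3.** *Assume (U). If the inputs have densities, then*
$$\beta\int U(\nu/\beta)\,dy\le\sum_i\lambda_i\int U(\mu_i)\,dx\qquad\text{for all }U\in\mathcal{DC}_{d+m}.$$
*In particular, $\int\nu^p\le\beta^{p-1}\sum_i\lambda_i\int\mu_i^p$ for all $p>1$. In the quadratic case, $\operatorname{supp}\nu\subset\sum_i\lambda_i\operatorname{supp}\mu_i+B_r$ for arbitrary inputs.*

An $L^\infty$ bound holds even if some inputs are singular. For a nonempty set $I$ of indices, let $\lambda_I=\sum_{i\in I}\lambda_i$, and let $\mathsf M^I_a$ be the mean over $I$ with weights $\lambda_i/\lambda_I$.

**Theorem 3.4 (maximum principle).** *Assume (U). Suppose that $\mu_i$ has a bounded density for each $i\in I$, the other inputs being arbitrary. Then, with $N=d+m$,*
$$\|\nu\|_\infty\le\frac{\beta\,\lambda_I^{-d}}{\mathsf M_N^I\big(1/\|\mu_i\|_\infty\big)}.\tag{7}$$
*In particular, $\|\nu\|_\infty\le\beta\,\lambda_I^{-d}\max_{i\in I}\|\mu_i\|_\infty$.*

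For quadratic regularization, the last bound is exactly the unregularized bound of [AC11, KP17]. The exponent of $\lambda_I$ remains $d$ for both regularizers.

### 3.3 Convergence of the densities

In [LGYS20], the density of $\nu_\epsilon$ is recovered by integrating the plans, and it is seen to sharpen as $\epsilon$ decreases. Weak convergence would allow this density to develop spikes or oscillations. The next theorem, proved in Appendix C, shows that the densities themselves converge.

**Theorem 3.5.** *Fix $\mathcal X$ and $D$ as in (U), and suppose that all inputs have bounded densities. For either regularizer, $\|\nu_\epsilon-\nu_0\|_{L^p}\to0$ as $\epsilon\to0$, for every $1\le p<\infty$.*

The case $p=\infty$ fails in general, because $\nu_\epsilon$ is continuous on $\mathcal X$ and $\nu_0$ need not be.

## 4 Examples and Sharpness

The three examples below have two inputs each. Details are in Appendix D.

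**Optimality of the dimension.** Suppose that $\eta$ has a light atom at the origin, surrounded by heavy atoms. In the quadratic case, the graphs of $H_i(\cdot,0)$ can be close to homothetic pyramids in $\mathbb R^{d+1}$. These give equality in the Brunn–Minkowski inequality in that dimension.

**Proposition 4.1.** *Fix $d\ge1$, either regularizer, and $0<N<d+m$. There are $\mathcal X$, $\epsilon$, a finitely supported $\eta$, and two uniform distributions on cubes for which (4), with this $N$ and $\gamma_i=\gamma=1$, is false.*

**Regularization can raise the peak.** The unregularized exponent $d$ fails even for the uniform support measure. Under quadratic regularization, a sufficiently narrow input compresses the bulk of the barycenter as a point mass would.

**Proposition 4.2.** *For quadratic regularization and every $d\ge1$, there is an instance of (U), with inputs uniform on two concentric balls, such that*
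$$\|\nu\|_\infty>\|\nu_0\|_\infty=1/\mathsf M_d\big(1/\|\mu_i\|_\infty\big).$$

**Entropic regularization in high dimensions.** Under (U), quadratic regularization costs at most one dimension. Entropic regularization costs exponentially many.

**Proposition 4.3.** *There is $\alpha>0$ with the following property. For every large $d$, there is an entropic instance of (U) for which (7), with $I=\{1,2\}$, is false for every $0<N\le e^{\alpha d}$.*

## 5 Conclusion

The regularized barycenter of [LGYS20] obeys the density bounds of an exact Wasserstein barycenter in a higher dimension, namely $d+1$ for quadratic and $\infty$ for entropic regularization. These values are optimal for the pointwise inequality over all support measures. Two finer questions remain open. For the uniform support measure, the best quadratic exponent in (7) lies in $(d,d+1]$, and we have not determined it. Our examples also do not exclude that the integrated inequality of Corollary 3.3 holds on the larger class $\mathcal{DC}_d$.

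## Broader Impact

This work is theoretical. Its bounds limit the overconfidence that regularization can introduce when posteriors are aggregated. They concern the exact solution of (1) and do not account for optimization or sampling error.

## A Proof of Lemma 2.1

For continuous potentials with $\sum_i\lambda_ig_i=0$, the dual objective is
$$J(f,g)=\sum_i\lambda_i\Big(\int f_i\,d\mu_i-\iint R^*(s_i)\,d\mu_i\,d\eta\Big).$$
By the Fenchel–Young inequality, $J$ is at most the cost of any feasible plans in (1). Equality holds for the plans given by a solution of (2). These plans are therefore optimal, and they are unique because $R$ is strictly convex. It remains to solve (2).

Given $g$, let $f[g]$ be the unique solution of the middle equation of (2). It maximizes $J(\cdot,g)$, and it is $2L$-Lipschitz because $c(\cdot,y)$ is.

Given $f$ and $t>0$, define $G_i(y,t)$ by
$$\int h\big(f_i(x)+G_i(y,t)-c(x,y)\big)\,d\mu_i(x)=t.$$
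In the quadratic case, extend $G_i$ to $t=0$ by continuity. Each $G_i$ is continuous in $(f,y,t)$ and strictly increasing in $t$. Let $\rho(y)$ be the least $t$ with $\sum_j\lambda_jG_j(y,t)\ge0$, and put
$$g_i[f](y)=G_i(y,\rho(y))-\sum_j\lambda_jG_j(y,\rho(y)).$$
This is continuous in $(f,y)$. The subtracted term is nonnegative and vanishes when $\rho(y)>0$, so the first and last equations of (2) hold. By concavity, $g[f]$ maximizes $J(f,\cdot)$.

Take a maximizing sequence in which every $f_i$ is $2L$-Lipschitz. By shifting constants between $f_i$ and $g_i$, we can make $\int f_i\,d\mu_i$ equal to the same number $b$ for all $i$. Jensen's inequality gives $J\le b-R^*(b-L^2)$, so $b$ stays bounded. By Arzelà–Ascoli, a subsequence of the first potentials converges uniformly to some $f$. Then $(f,g)$, with $g=g[f]$, is a maximizer.

Maximality forces $f_i=f_i[g]$ on $\operatorname{supp}\mu_i$. Replacing $f$ by $f[g]$ therefore gives a solution of (2). Finally, $|f_i-c-b|\le3L^2$, so $|G_i(y,t)-R'(t)+b|\le3L^2$. Hence $|g_i|\le6L^2$. ∎

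## B Proofs of the density bounds

We use three properties of $h$: it is convex and nondecreasing, it satisfies $h(\sum_i\lambda_it_i)\ge\mathsf M_m(h(t_i))$, and $h_\epsilon(t/\lambda)=h_{\lambda\epsilon}(t)$ for $\lambda>0$.

**Proof of Lemma 3.1.** Fix $x_1,\dots,x_n$. The function $\sum_i\lambda_ic(x_i,y)-c(\bar x,y)$ does not depend on $y$, and $\sum_i\lambda_ig_i=0$. Hence there is a number $b$ such that
$$\sum_i\lambda_is_i(x_i,y)=b-c(\bar x,y)\qquad\text{for all }y.\tag{8}$$
By convexity of $h$ and (2),
$$\int h\big(b-c(\bar x,y)\big)\,d\eta(y)\le\sum_i\lambda_i\int H_i(x_i,y)\,d\eta(y)=1.$$
The left side is strictly increasing in $b$ wherever it is positive, so $b\le f_0(\bar x)$. Therefore
$$K(\bar x,y)\ge h\Big(\sum_i\lambda_is_i(x_i,y)\Big)\ge\mathsf M_m\big(H_i(x_i,y)\big).\qquad∎$$

**Proof of Theorem 3.2.** Fix $y$ with $\rho(y)>0$, and put
$$V_i=\int H_i(x,y)\,\gamma_i(x)\,dx>0,\qquad V=\int K(x,y)\,\gamma(x)\,dx.$$
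Lemma 3.1 and Hölder's inequality give
$$K(\bar x,y)\,\gamma(\bar x)\ge\mathsf M_{m+a}\big(H_i(x_i,y)\,\gamma_i(x_i)\big).$$
Extending all functions by zero outside $\mathcal X$ and applying (3), we obtain $V\ge\mathsf M_N(V_i)>0$. In particular, $\nu=u\,K\gamma$ with $u(y)=\rho(y)/V$.

Under $\pi_i$, the law of $X$ given $Y=y$ is $H_i(x,y)u_i(x)\gamma_i(x)\,dx/\rho(y)$. Hence $\mathbb E_{\pi_i}[1/u_i(X)\mid Y=y]\le V_i/\rho(y)$. The function $t\mapsto\ln_N(1/t)$ is convex and decreasing, so
$$\sum_i\lambda_i\,\mathbb E_{\pi_i}[\ln_Nu_i(X)\mid Y=y]\ \ge\ \sum_i\lambda_i\ln_N\frac{\rho(y)}{V_i}\ =\ \ln_N\frac{\rho(y)}{\mathsf M_N(V_i)}\ \ge\ \ln_Nu(y).$$
This is (4). To obtain (5), apply $\Psi$ to (4), use Jensen's inequality, and integrate against $\nu$. All negative parts are integrable, because $\ln_Nt\ge1-1/t$ and the reference measures are finite. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.2 with $\gamma_i=\gamma=\mathbf 1_D$ and $a=0$. By (6), $\nu/\beta\le u$. Since $\Psi\circ\ln_N$ is nondecreasing,
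$$\beta\int U(\nu/\beta)\,dy=\int\Psi\big(\ln_N(\nu/\beta)\big)\,d\nu\le\int U(u)\,d(K\gamma),$$
and (5) applies.

For the support, suppose that $\rho(y)>0$. Then there are points $x_i\in\operatorname{supp}\mu_i$ with $H_i(x_i,y)>0$. Lemma 3.1 gives $K(\bar x,y)>0$, which means $|y-\bar x|<r$. ∎

**Proof of Theorem 3.4.** Let $y_0$ maximize the continuous function $\rho$ on $\mathcal X$. For $j\notin I$, put $\omega_j=h'(s_j(\cdot,y_0))\,\mu_j$, where $h'$ is the left derivative. This measure is nonzero because $\rho(y_0)>0$. By convexity of $h$,
$$0\ge\rho(y)-\rho(y_0)\ge\int\big(s_j(x,y)-s_j(x,y_0)\big)\,d\omega_j(x).$$
The integrand is affine in $x$. So the center of mass $x_j\in D$ of $\omega_j$ satisfies $s_j(x_j,y)\le s_j(x_j,y_0)$ for all $y$.

Now take any points $x_i\in D$ for $i\in I$. By (8), there is a number $b'$ such that
$$\sum_{i\in I}\frac{\lambda_i}{\lambda_I}\,s_i(x_i,y)\ \ge\ \frac{b'-c(\bar x,y)}{\lambda_I}\qquad\text{for all }y,\text{ with equality at }y_0.$$
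Apply $h$ and integrate against $\eta$. As in Lemma 3.1, this gives $\int h_{\lambda_I\epsilon}(b'-c(\bar x,y))\,d\eta(y)\le1$. Using the equality at $y_0$, we conclude that
$$\mathsf M_m^I\big(H_i(x_i,y_0)\big)\le h_{\lambda_I\epsilon}\big(b'-c(\bar x,y_0)\big)\le K_{\lambda_I\epsilon}(\bar x,y_0).$$

Put $z=\sum_{j\notin I}\lambda_jx_j$, so that $\lambda_ID+z\subset D$, and put $V_i=\int_DH_i(x,y_0)\,dx$. By (3) and (6),
$$\mathsf M_N^I(V_i)\le\int_DK_{\lambda_I\epsilon}(\lambda_Ix+z,y_0)\,dx\le\lambda_I^{-d}\beta\,|\mathcal X|.$$
On the other hand, $V_i\ge\rho(y_0)/\|\mu_i\|_\infty$ and $\rho(y_0)=|\mathcal X|\,\|\nu\|_\infty$. This proves (7). ∎

## C Proof of Theorem 3.5

By Theorem 3.4, the densities $\nu_\epsilon$ are uniformly bounded for small $\epsilon$. It therefore suffices to prove convergence in $L^1$.

We use the following facts from [AC11]. The barycenter $\nu_0$ is unique, is supported in $D$, and has a bounded density. There are convex functions $\psi_i$ such that $S_i=\nabla\psi_i$ pushes $\nu_0$ to $\mu_i$ and
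$$2\sum_i\lambda_i\psi_i(y)\le|y|^2,\qquad\text{with equality }\nu_0\text{-a.e.}$$
Replacing $\psi_i(y)$ by $\sup_{x\in D}(x\cdot y-\psi_i^*(x))$ preserves these properties and makes $\psi_i$ Lipschitz on $\mathbb R^d$.

Each $S_i$ is injective on a set of full $\nu_0$-measure. The Alexandrov Hessian $A_i$ of $\psi_i$ satisfies $\det A_i=\nu_0/(\mu_i\circ S_i)$ $\nu_0$-a.e. [McC97]. Since the densities are bounded, $\det A_i$ and $1/\det A_i$ belong to $L^1(\nu_0)$.

**Rescaling.** In the quadratic case, let $\ell=(\epsilon|\mathcal X|)^{1/(d+2)}$ and $\Phi(t)=t^2/2$. In the entropic case, let $\ell=\sqrt\epsilon$ and $\Phi(t)=t\ln t$. We drop the index $i$ where possible. Put
$$\Delta(x,y)=2\big(\psi^*(x)+\psi(y)-x\cdot y\big)\ge0,\qquad Q_{w,\ell}(z)=\ell^{-2}\Delta\big(S(w),w+\ell z\big).$$
For $\nu_0$-a.e. $w$, the convex functions $Q_{w,\ell}$ converge locally uniformly to the positive definite form $z^\top A(w)z$.

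To a plan $k(x,y)\,\mu_i(dx)\,dy$ we associate the probability densities $p_w(z)=\ell^dk(S(w),w+\ell z)$ and the local energies
$$E_{i,\ell}(w)=\int\big(Q_{w,\ell}\,p_w+\Phi(p_w)\big)\,dz.$$
Up to a constant that does not depend on the plans, the objective (1) equals
$$\ell^2\sum_i\lambda_i\int E_{i,\ell}\,d\nu_0+\int\Big(|y|^2-2\sum_i\lambda_i\psi_i\Big)\,d\nu.\tag{9}$$
The last term is nonnegative and vanishes for $\nu=\nu_0$.

Let $e(A)$ be the minimum of $\int(z^\top Az\,p+\Phi(p))\,dz$ over probability densities $p$. The minimizer $\kappa_A$ is even. It equals $(b_A-z^\top Az)_+$ in the quadratic case and is proportional to $e^{-z^\top Az}$ in the entropic case. By scaling, $|e(A)|$, $\|\kappa_A\|_2^2$ and $\int z^\top Az\,\kappa_A$ are all at most $C(\det A+1/\det A)$. They are therefore $\nu_0$-integrable.

Set $F(w,z)=\nu_0(w)\kappa_{A(w)}(z)$. Approximating $F$ by compactly supported continuous functions shows that
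$$F(w\pm\ell z,z)\to F(w,z)\quad\text{in }L^1(\mathbb R^{2d}).\tag{10}$$

**Step 1: competitors.** We build a coupling of $\nu_0$ with itself, in the variables $w$ and $y=w+\ell z$. Let
$$F_\ell=F\cdot\mathbf 1\{Q_{w,\ell}(z)\le2z^\top A(w)z\},\qquad F'(w,z)=\min\{F_\ell(w,z),\,F_\ell(w+\ell z,-z)\}.$$
Then $F'\le F$, and $F'\to F$ in $L^1$ by (10). Dominated convergence gives $\limsup\iint Q_{w,\ell}F'\le\iint z^\top Az\,F$. The measure $F'$ is symmetric under the exchange of $w$ and $y$. Both of its marginals therefore equal $\nu_0-\sigma$, where $0\le\sigma\le\nu_0$ and the mass $\tau_\ell$ of $\sigma$ tends to zero.

Choose $\theta=\theta_\ell\to\infty$ with $\theta\ell\le1$ and $\theta^2\tau_\ell\to0$. Group the points $w\in D$ into cells $P$ according to which cube of a grid of side $\theta\ell$ contains $w+S(w)$. There are at most $C(\theta\ell)^{-d}$ cells. Couple $\sigma$ with itself by $\sum_P\sigma|_P\otimes\sigma|_P/\sigma(P)$, omitting cells of zero mass. Let $F''$ be the density of this coupling in the variables $(w,z)$.

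If $w$ and $y$ lie in the same cell, then
$$\Delta(S(w),y)\le\Delta(S(w),y)+\Delta(S(y),w)=2\big(S(w)-S(y)\big)\cdot(w-y)\le d\,\theta^2\ell^2.$$
Hence
$$\iint Q_{w,\ell}F''\le d\,\theta^2\tau_\ell\to0,\qquad\iint\frac{(F'')^2}{\nu_0}\le\ell^d\,\|\nu_0\|_\infty\,\#\{P\}\le C\theta^{-d}\to0.$$

Pushing the first variable of $F'+F''$ forward by $S$ gives a plan from $\mu_i$ to $\nu_0$, for which $p_w=(F'+F'')/\nu_0$. We have shown that $p\to\kappa_A$ in $L^2(\nu_0\otimes dz)$. Fatou's lemma, applied to $p^2-\Phi(p)\ge0$, gives
$$\limsup\iint\Phi(p)\,dz\,d\nu_0\le\iint\Phi(\kappa_A)\,dz\,d\nu_0.$$
Comparing with these plans in (9), we find that the *optimal* plans satisfy
$$\limsup_{\ell\to0}\ \sum_i\lambda_i\int\big(E_{i,\ell}-e(A_i)\big)\,d\nu_0\le0.\tag{11}$$

**Step 2: lower bound.** From now on $p_w$ and $E_\ell$ refer to an optimal plan. Write $Q=Q_{w,\ell}$. In the quadratic and entropic cases, respectively,
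$$E_\ell(w)\ge b_A-\tfrac12\|(b_A-Q)_+\|_2^2+\tfrac12\|p_w-(b_A-Q)_+\|_2^2,$$
$$E_\ell(w)=-\ln\int e^{-Q}+\mathrm{KL}\Big(p_w\,\Big\|\,\frac{e^{-Q}}{\int e^{-Q}}\Big).$$
For small $\ell$, convexity gives $Q(z)\ge c_w|z|$ on $\{|z|\ge1\}$, with $c_w>0$. Hence $(b_A-Q)_+\to\kappa_A$ in $L^2$, and $e^{-Q}\to e^{-z^\top Az}$ in $L^1$. Two conclusions follow for $\nu_0$-a.e. $w$:

(a) $\liminf E_\ell(w)\ge e(A(w))$.

(b) If $E_\ell(w)\to e(A(w))$ along a sequence, then $p_w\to\kappa_{A(w)}$ in $L^1$ along it. This uses Scheffé's lemma in the quadratic case and Pinsker's inequality in the entropic case.

We claim that the negative parts of $E_\ell$ are uniformly $\nu_0$-integrable. In the quadratic case, $E_\ell\ge0$. In the entropic case, write $x+y=x'+y'$ with $x'\in\partial\psi(y')$, so that $y'$ depends only on $x+y$. The subgradient inequalities for $\psi$ and $\psi^*$ give
$$\Delta(x,y)\ge-2(x-x')\cdot(y-y')=2|y-y'|^2.$$
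By Gibbs' inequality and the change of variables $(x,y)\mapsto(x+y,y)$,
$$\int e^{-E_\ell}\,d\nu_0\le\ell^{-d}\,\|\mu_i\|_\infty\iint_{\mathcal X^2}e^{-\Delta/\ell^2}\,dx\,dy\le C.$$
This proves the claim.

**Step 3: conclusion.** By (a) and uniform integrability, the negative part of $E_\ell-e(A)$ tends to zero in $L^1(\nu_0)$, for each $i$. By (11), so does the positive part. Applying (b) along a.e. convergent subsequences shows that $\nu_0(w)p_w(z)\to F(w,z)$ in $L^1(\mathbb R^{2d})$. By (10),
$$\nu_\epsilon(y)=\int\nu_0(y-\ell z)\,p_{y-\ell z}(z)\,dz\ \longrightarrow\ \int F(y,z)\,dz=\nu_0(y)\quad\text{in }L^1.\qquad∎$$

## D Details of the examples

**Proof of Proposition 4.1.** Take equal weights. Let $\eta$ give mass $\tau$ to the origin and divide the rest equally among the $2d$ points $\pm e_k$. Let $g_1=-g_2$ be continuous, equal to $1/2$ at the origin and to $0$ at the other atoms. Define $f_i$ on $\mathbb R^d$ by the middle equation of (2), and put
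$$V_i=\int_{\mathbb R^d}H_i(x,0)\,dx,\qquad V=\int_{\mathbb R^d}K(x,0)\,dx.$$

In the quadratic case, take $\tau=\epsilon^2$ and let $\epsilon\to0$. The squared distance from $x$ to the nearest heavy atom is $c_*(x)=|x|^2+1-2|x|_\infty$. That atom has mass at least $1/(4d)$, so $f_i\le c_*+4d\epsilon$. It follows that $\tau H_i(x,0)<1$, which forces $f_i>c_*$. The same bounds hold for $f_0$. Thus, uniformly in $x$,
$$\epsilon H_{1,2}(x,0)=\big(1\pm\tfrac12-2|x|_\infty+O(\epsilon)\big)_+,\qquad\epsilon K(x,0)=\big(1-2|x|_\infty+O(\epsilon)\big)_+.$$
Hence $V_{1,2}/V\to(1\pm\frac12)^{d+1}$.

In the entropic case, fix $\epsilon$ and let $\tau\to0$. The integrands are dominated by $Ce^{-2|x|_\infty/\epsilon}$, and $V_{1,2}/V\to e^{\pm1/(2\epsilon)}$.

In both cases, the two limits are distinct and their $\mathsf M_{d+m}$-mean is $1$. Since $N<d+m$, we can fix $\epsilon$ and $\tau$ so that $\mathsf M_N(V_1,V_2)>V$.

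For small $t>0$, choose centered cubes $D_i$ on which $H_i(\cdot,0)$ has average $t$. They exist by continuity, and they exhaust $\mathbb R^d$ as $t\to0$. Let $\mu_i$ be uniform on $D_i$, and let $\mathcal X$ be a cube containing both. Each plan sends mass $\tau t$ to the origin and, by symmetry, divides the rest equally among the other atoms. The two plans thus have the same second marginal, so they are optimal by the first paragraph of Appendix A.

Here $u_i=1/|D_i|$ and $u(0)\ge t/V$. Inequality (4) at the atom $0$ would therefore give $\mathsf M_N\big(\int_{D_i}H_i(x,0)\,dx\big)\le V$. This is false for small $t$. ∎

**Proof of Proposition 4.2.** Let $\mathcal X=[-2,2]^d$ and $D=B_1$. Choose $\epsilon$ so that $r=1/8$, and fix $0<\delta<\epsilon/(8L)$. Let $\mu_1$ be uniform on $B_1$, with density $M$, and let $\mu_2$ be uniform on $B_\delta$. We let $\theta=\lambda_2/\lambda_1$ tend to zero. The true barycenter is uniform on the ball of radius $(1+\theta\delta)/(1+\theta)$, so
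$$\|\nu_0\|_\infty=1/\mathsf M_d\big(1/\|\mu_i\|_\infty\big)=M(1+\theta)^d(1+\theta\delta)^{-d}.\tag{12}$$

By Lemma 2.1, $g_1=-\theta g_2=O(\theta)$ uniformly. Hence $f_1=r^2+O(\theta)$ on $D$, and $H_1=K+O(\theta)$. It follows that $\rho=M|\mathcal X|+O(\theta)\ge1$ on $B_{3/4}$.

Fix $y\in B_{3/4}$. The function $s_2(\cdot,y)$ is $4L$-Lipschitz, and its maximum on $B_\delta$ is at least $\epsilon\rho(y)\ge\epsilon$. It is therefore positive on all of $B_\delta$. The last equation of (2) then reads $\epsilon\rho(y)=g_2(y)-|y|^2+\text{const}$. Consequently,
$$g_1(y)=-\theta|y|^2+\text{const}+O(\theta^2)\qquad\text{on }B_{3/4}.$$

For small $\theta$ and $x\in D$, we have $H_1(x,y)=0$ whenever $|x-y|>1/4$. For $|x|\le1/4$ and $|y|\le3/4$, completing the square gives
$$s_1(x,y)=b(x)-(1+\theta)\Big|y-\frac x{1+\theta}\Big|^2+O(\theta^2).$$
Let $b_\theta$ be the number for which $\kappa(z)=(b_\theta-(1+\theta)|z|^2)_+/(\epsilon|\mathcal X|)$ is a probability density. The middle equation of (2) forces $b(x)=b_\theta+O(\theta^2)$. Therefore
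$$\nu(0)=M\int\kappa\Big(\frac x{1+\theta}\Big)dx+O(\theta^2)=M(1+\theta)^d+O(\theta^2).$$
This exceeds (12) for small $\theta>0$. ∎

**Proof of Proposition 4.3.** Take equal weights and $\epsilon=2$. Let $\varphi$ be the density of $Z\sim\mathcal N(0,I)$. Put $B=B_{\sqrt{3d/2}}$, $D=B_T$ and $\mathcal X=[-2T,2T]^d$, with $T$ large. Define
$$a_1=\mathbf 1_D+3\cdot\mathbf 1_B,\qquad a_2=\mathbf 1_D,\qquad q=\frac{\varphi*\mathbf 1_B}{\varphi*\mathbf 1_D},\qquad b_2=\frac1{b_1}=\sqrt{1+3q}.$$
The measures $a_i(x)\varphi(x-y)b_i(y)$ on $D\times\mathcal X$ have the same second marginal $\nu=\sqrt{(\varphi*a_1)(\varphi*a_2)}$. Let $\mu_i$ be their first marginals. After division by their common mass, these measures solve (2) with $g_i=2\ln b_i$. We omit this normalization, because (7) is homogeneous.

As $T\to\infty$, we have $\beta\to1$, and $q\to\varphi*\mathbf 1_B$ uniformly on $\mathbb R^d$. Indeed, on $\{|y|\le T/2\}$ the denominator of $q$ tends uniformly to $1$. For $|y|>T/2$, the set $D$ contains the translate $B+\frac T4\,y/|y|$, on which $\varphi(y-\cdot)$ exceeds its corresponding values on $B$ by a factor tending uniformly to infinity.

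The even log-concave function $\varphi*\varphi*\mathbf 1_B$ is largest at the origin. Using $b_1\le1$ and $b_2\le1+\frac32q$, we obtain, as $T\to\infty$,
$$\|\mu_1\|_\infty\le4,\qquad\|\mu_2\|_\infty\le1+\tfrac32\,\mathbb P\big(|Z|^2\le\tfrac{3d}4\big)+o(1),\qquad\nu(0)^2=4-3\,\mathbb P\big(|Z|^2>\tfrac{3d}2\big)+o(1).$$
By Chernoff's bound, both probabilities are at most $e^{-2\alpha d}$ for an absolute constant $\alpha>0$. For sufficiently large $T$, inequality (7) would therefore imply
$$\cosh\Big(\frac{\ln2}N\Big)^N=2\,\mathsf M_N\big(\tfrac14,1\big)\le1+Ce^{-2\alpha d},$$
with $C$ absolute. The left side is nonincreasing in $N$ and is at least $1+(\ln2)^2/(2N)$ for $N\ge1$. For large $d$, the inequality thus fails whenever $N\le e^{\alpha d}$. ∎
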